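# Oracle Inequalities in the Cox Model: Order $q\log q\log p$ Observations Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Regression for censored survival times is most often carried out in the model of Cox (1972), where an individual with covariate $z$ has hazard

$$\lambda(t|z)=\lambda_0(t)\exp(\beta'z)$$

and $\lambda_0$ is unknown. We allow the dimension $p$ to be far larger than the sample size $n$. The true vector $\beta^o$ has $q$ nonzero entries, and the covariates are bounded by $K$. We ask how large $n$ must be before $\beta^o$ can be estimated at the rate known from linear regression.

Yu (n.d.) studied the generalized Lasso-type convex penalty (GLCP) $\lambda_1\|\beta\|_1+\lambda_2g(\beta)$, which includes the Lasso and the elastic net. For $\lambda_1\asymp\sqrt{\log p/n}$, Theorems 2 and 3 of that paper give

$$\|\hat\beta-\beta^o\|_1\lesssim\frac{q\lambda_1}{RE_1^2},\qquad \|\hat\beta-\beta^o\|_2\lesssim\frac{\sqrt q\,\lambda_1}{RE_{1,2}},\tag{1}$$

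where $RE_1$ and $RE_{1,2}$ are restricted eigenvalue factors of the observed information at $\beta^o$. They require a quantity $\tau\asymp Kq\lambda_1/RE_1^2$ to be at most $1/e$. With factors of order one, this means $n\gtrsim q^2\log p$.

The closest published result is Huang et al. (2013). They treat the Lasso with predictable covariates and censoring, under a condition of the same order. Yu, Bradic and Samworth (2021) build on it and assume $q=o(\sqrt{n/\log(np)})$. Kong and Nan (2014) take another route, which needs an $\ell_1$ bound on the coefficients.

The quadratic sample size also appears in the self-concordant analysis of sparse M-estimators (Bach, 2010; Ostrovskii and Bach, 2021). For generalized linear models, Negahban et al. (2012) reach $n\gtrsim q\log p$ through restricted strong convexity, under a sub-Gaussian random design. Boundedness does not supply this assumption, since a $q$-sparse unit vector can have projections as large as $K\sqrt q$.

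We show that, for bounded time-independent covariates and factors of order one, the sample size needed for (1) is of exact order

$$q\log q\log p.$$

In Section 2 we prove (1) at this sample size, with the same factors and no further assumption on the design, the censoring or the signal strength. The estimator minimizes the GLCP criterion over a data-dependent set. Time-dependent covariates are covered when $n\gtrsim q\log^2n\log p$. In Section 3 we give a convex estimator that loses at most a logarithm in the error, and only a constant when no hazard is much above the average of its risk set. In Section 4 we give models with $q\log p\ll n\le\frac12q\log q\log p$ and factors of order one in which *no estimator* is consistent. We also show that the unmodified elastic net can fail below $q^2\log p$.

Two tools come from compressed sensing. Lemma 2 uses multiscale entropic descent, which Burstein, Iosevich and Krause (2026) used for restricted isometries. It combines this with level sets as in Bourgain (2014) and Haviv and Regev (2017). Covers built from online updates go back to Zhang (2002), and sequential covers to Rakhlin, Sridharan and Tewari (2015). Our lower bound starts from the observation of Błasiok et al. (2019) that random Hadamard rows miss some subspace. In their setting this destroys the restricted eigenvalue, whereas our construction must preserve it.

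## 2 Basic Inequality and Oracle Inequalities

### 2.1 Formulation and notation

We use the counting process model of Andersen and Gill (1982). Individual $i$ fails at most once, with $(\mathcal F_t)$-intensity $Y_i(t)\exp\{\beta^{o\prime}Z_i(t)\}\lambda_0(t)$, and there are no ties. The at-risk indicators $Y_i$ and the covariates $Z_i$ are predictable, and $\|Z_i(t)\|_\infty\le K$. We call the covariates *fixed* if they are constant in time and $\mathcal F_0$-measurable.

Let $t_k$ be the $k$th failure time and $i_k$ the failing individual. Let $R_k$ be the risk set and $Z_{ki}=Z_i(t_k)$. For $i\in R_k$ put

$$\pi_{ki}(\beta)=\frac{e^{\beta'Z_{ki}}}{\sum_{j\in R_k}e^{\beta'Z_{kj}}},\qquad \pi^o_{ki}=\pi_{ki}(\beta^o).$$

Then $\mathrm P(i_k=i\mid\mathcal F_{t_k-})=\pi^o_{ki}$ (Brémaud, 1981, Chapter II). We write $\mathrm E_k$ for expectation given $\mathcal F_{t_k-}$. Sums over $k$ have $n$ terms, those after the last failure being zero.

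The loss is $\ell(\beta)=-n^{-1}\sum_k\log\pi_{ki_k}(\beta)$. Its Hessian at $\beta^o$ is $H=n^{-1}\sum_kV_k$, where $V_k$ is the covariance of $Z_{ki}$ under $\pi^o_k$. Let $\mathcal O$ be the support of $\beta^o$, with $q=|\mathcal O|\ge1$. Fix $\zeta>2$, let $\mathcal B=\{b\ne0:\|b\|_1\le\zeta\|b_{\mathcal O}\|_1\}$, and define as in Yu (n.d.)

$$RE_1=\inf_{b\in\mathcal B}\frac{(q\,b'Hb)^{1/2}}{\|b_{\mathcal O}\|_1},\qquad RE_{1,2}=\inf_{b\in\mathcal B}\frac{\sqrt q\;b'Hb}{\|b_{\mathcal O}\|_1\|b\|_2}.$$

Let $g\ge0$ be convex and differentiable, $\lambda_1>0$ and $\lambda_2\ge0$. For a convex differentiable loss $f$ write

$$L_f(\beta)=f(\beta)+\lambda_1\|\beta\|_1+\lambda_2g(\beta),\qquad D_f(\theta)=f(\beta^o+\theta)-f(\beta^o)-\theta'\dot f(\beta^o).$$

The GLCP criterion is $L_\ell$. Also put

$$\mathrm{KL}(\gamma,\beta)=\frac1n\sum_{k,i}\pi_{ki}(\gamma)\log\frac{\pi_{ki}(\gamma)}{\pi_{ki}(\beta)},$$

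so that $D_\ell(\theta)=\mathrm{KL}(\beta^o,\beta^o+\theta)$. Finally, fix $\xi\in(0,1/2]$, assume $x=\log(2p/\xi)\le n$, and set

$$\epsilon_n=\begin{cases}(x/n)\log(en/x),&\text{fixed covariates},\\ (x/n)\log^2(en),&\text{otherwise}.\end{cases}$$

Since $y\log(en/y)$ increases on $[1,n]$, we have $n\epsilon_n\ge\max\{x,\log(en)\}$. The condition that replaces $\tau\le1/e$ is

$$\zeta^2K^2q\,\epsilon_n\le2^{-24}RE_1^2.\tag{2}$$

No numerical constant in this paper has been optimized.

### 2.2 Deterministic inequalities

The first theorem is the usual basic inequality, in a form that does not need the KKT conditions.

**Theorem 1** *Suppose $\|\dot f(\beta^o)+\lambda_2\dot g(\beta^o)\|_\infty\le(1-2/\zeta)\lambda_1$ and $L_f(\hat\beta)\le L_f(\beta^o)$. Then $\hat\theta=\hat\beta-\beta^o$ satisfies*

$$D_f(\hat\theta)+\frac{2\lambda_1}{\zeta}\|\hat\theta\|_1\le2\lambda_1\min\{\|\hat\theta_{\mathcal O}\|_1,\|\beta^o\|_1\}.$$

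*If (2) also holds, then $K\|\hat\theta\|_1\le n/2$.*

**Proof.**

By convexity of $g$,
$$D_f(\hat\theta)\le(1-2/\zeta)\lambda_1\|\hat\theta\|_1+\lambda_1(\|\beta^o\|_1-\|\hat\beta\|_1).$$
The last bracket is at most $2\|\hat\theta_{\mathcal O}\|_1-\|\hat\theta\|_1$, and also at most $2\|\beta^o\|_1-\|\hat\theta\|_1$. This proves the first claim, and hence $\|\hat\theta\|_1\le\zeta\|\beta^o\|_1$.

Now $\beta^{o\prime}V_k\beta^o$ is the variance of $\log\pi^o_{ki}$ under $\pi^o_k$. It is at most $n$, because $y\log^2y\le1$ on $(0,1]$. As $\beta^o\in\mathcal B$, we get $\|\beta^o\|_1^2\le qn/RE_1^2$. By (2), $K^2\|\hat\theta\|_1^2\le2^{-24}n/\epsilon_n\le n^2/4$. □

**Theorem 2** *Assume the conditions of Theorem 1, including (2). Suppose that for some $A>0$,*

$$\hat\theta'H\hat\theta\le A\,D_f(\hat\theta)+2^{23}\epsilon_nK^2\|\hat\theta\|_1^2.\tag{3}$$

*Then*

$$\|\hat\beta-\beta^o\|_1\le\frac{A\zeta q\lambda_1}{RE_1^2},\qquad\|\hat\beta-\beta^o\|_2\le\frac{4A\sqrt q\,\lambda_1}{RE_{1,2}}.\tag{4}$$

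**Proof.**

Suppose $\hat\theta\ne0$ and put $y=\|\hat\theta_{\mathcal O}\|_1$. Theorem 1 gives $\hat\theta\in\mathcal B$, so by (2) the last term of (3) is at most $\hat\theta'H\hat\theta/2$. Therefore

$$\hat\theta'H\hat\theta\le2AD_f(\hat\theta)\le4A\lambda_1(y-\|\hat\theta\|_1/\zeta).$$

The left side is at least $RE_{1,2}\,y\|\hat\theta\|_2/\sqrt q$, which gives the $\ell_2$ bound. It is also at least $RE_1^2y^2/q$, so
$$\frac{\|\hat\theta\|_1}\zeta\le y-\frac{RE_1^2y^2}{4A\lambda_1q}\le\frac{A\lambda_1q}{RE_1^2}.\qquad\square$$

### 2.3 Probability inequalities

The first lemma is standard; compare Lemma 3.3 of Huang et al. (2013).

**Lemma 1** $\mathrm P\{\|\dot\ell(\beta^o)\|_\infty>K\sqrt{2x/n}\}\le\xi$.

**Proof.**

Each coordinate of $n\dot\ell(\beta^o)$ is a sum of $n$ martingale differences, each lying in a predictable interval of length $2K$. Apply the Azuma–Hoeffding inequality and a union bound. □

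To prove (3) we must control large changes in the linear predictors. Put

$$r_{ki}(\theta)=\log\frac{\pi_{ki}(\beta^o+\theta)}{\pi^o_{ki}},\qquad\psi_L(y)=y^2\,1\{y>L\},\qquad\Delta(\theta)=2^{15}\epsilon_nK^2\|\theta\|_1^2.$$

**Lemma 2** *With probability at least $1-\xi$, for all $L\ge4$ and all $\theta$ with $K\|\theta\|_1\le n$,*

$$\frac1n\sum_k\psi_{4L}(r_{ki_k}(\theta))\le\frac{43}n\sum_{k,i}\pi^o_{ki}\psi_L(r_{ki}(\theta))+\Delta(\theta),\tag{5}$$

$$\frac1n\sum_{k,i}\pi^o_{ki}\psi_{4L}(-r_{ki}(\theta))\le\frac{43}n\sum_k\psi_L(-r_{ki_k}(\theta))+\Delta(\theta).\tag{6}$$

**Proof.**

*Step 1: predictable approximations.* Let $z_{ki}=(Z_{ki}',-Z_{ki}')'/K\in[-1,1]^{2p}$, written $z_i$ for fixed covariates. For $w\in\mathbb R^{2p}$, let $\mu(w)$ be the probability vector proportional to $(e^{w_j})_j$. Let $n^*=n$ for fixed covariates and $n^*=n^2$ otherwise.

A *code* is a triple $(J,l,\nu)$ with integers $0\le l\le J\le\lceil\log_2n\rceil$ and $\nu\in\mathbb Z^{n^*}$. In the two cases it defines, respectively,

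$$w_k=2^{l-J}\sum_i\nu_iz_i,\qquad w_k=2^{l-J}\sum_{j\le k}\sum_i\nu_{ji}z_{ji}.$$

Its predictors $v_{ki}=2^J\mu(w_k)'z_{ki}$ are $\mathcal F_{t_k-}$-measurable.

Let $K\|\theta\|_1\le2^J$. We claim that there are codes $(J,l,\nu_l)$, $0\le l\le J$, whose predictors satisfy $|v_{ki}-\theta'Z_{ki}|\le2^l$ for all $k,i$, and such that

$$\sum_{l=0}^J4^l\|\nu_l\|_1\le\begin{cases}4x\,4^J,&\text{fixed covariates},\\2x(J+1)4^J,&\text{otherwise}.\end{cases}\tag{7}$$

There is a probability vector $\mu$ with $\theta'Z_{ki}=2^J\mu'z_{ki}$. To get it, take the positive and negative parts of $2^{-J}K\theta$ and split the remaining mass equally between two opposite coordinates.

If $|(\mu-\mu(w))'z|>\delta$ for some $z\in[-1,1]^{2p}$, replace $w$ by $w\pm\delta z$, using the sign of this discrepancy. By Hoeffding's lemma, the divergence $\sum_j\mu_j\log\{\mu_j/\mu_j(w)\}$ changes by

$$\mp\delta\mu'z+\log\sum_j\mu_j(w)e^{\pm\delta z_j}\le-\delta^2/2.$$

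This divergence is nonnegative, and at $w=0$ it is at most $\log(2p)\le x$.

Let $\delta_l=2^{l-J}$. For fixed covariates, start at $w=0$ and go through $l=J,\dots,0$. At level $l$, update with step $\delta_l$ until no $z_i$ has discrepancy above $\delta_l$. If level $l$ makes $T_l$ updates, then $\sum_lT_l\delta_l^2\le2x$. The state after level $l$ is given by a code with $\|\nu_l\|_1\le\sum_{j\ge l}2^{j-l}T_j$. Hence
$$\sum_l\delta_l^2\|\nu_l\|_1\le2\sum_jT_j\delta_j^2\le4x.$$

For general covariates, run each level separately from $w=0$. Go through $k=1,2,\dots$, and at step $k$ update until no $z_{ki}$ has discrepancy above $\delta_l$. Then $\delta_l^2\|\nu_l\|_1\le2x$ for each $l$. This proves (7).

*Step 2: a union bound over codes.* For $\mathcal F_{t_k}$-measurable indicators $X_k$, we have $\mathrm E_ke^{X_k}\le e^{2\mathrm E_kX_k}$ and $\mathrm E_ke^{-X_k}\le e^{-\mathrm E_kX_k/2}$. So each of

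$$\sum_kX_k\le2\sum_k\mathrm E_kX_k+2u,\qquad\sum_k\mathrm E_kX_k\le2\sum_kX_k+2u\tag{8}$$

fails with probability at most $e^{-u}$.

Put $F_{ki}(v)=v_i-\log\sum_j\pi^o_{kj}e^{v_j}$. This function is 2-Lipschitz in the maximum norm and vanishes at $0$. At $v=(\theta'Z_{kj})_j$ it equals $r_{ki}(\theta)$.

For every code, apply the first inequality of (8) to $X_k=1\{F_{ki_k}(v_k)>6\cdot2^l\}$ and the second to $X_k=1\{-F_{ki_k}(v_k)>6\cdot2^l\}$. In both take

$$u=\Lambda\|\nu\|_1+3x+2\log n,\qquad\Lambda=\log(en^*/x).$$

There are at most $n^2$ pairs $(J,l)$, and $\sum_\nu e^{-\Lambda\|\nu\|_1}\le(1+4e^{-\Lambda})^{n^*}\le e^{2x}$. The total failure probability is therefore at most $2e^{-x}\le\xi$.

*Step 3: summing the levels.* We have $|r_{ki}(\theta)|\le2K\|\theta\|_1$, so there is nothing to prove if $K\|\theta\|_1\le1$. Otherwise choose $J$ with $2^{J-1}<K\|\theta\|_1\le2^J$. Take the codes of Step 1, and let $u_l$ be their values of $u$. By (7) and $J+1\le2\log(en)$,

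$$\sum_l4^lu_l\le(8+20/3)\,4^Jn\epsilon_n\le60\,n\epsilon_nK^2\|\theta\|_1^2.$$

Let $N(y)=\sum_k1\{r_{ki_k}(\theta)>y\}$ and $N^*(y)=\sum_{k,i}\pi^o_{ki}1\{r_{ki}(\theta)>y\}$. The Lipschitz property and (8) give

$$N(8\cdot2^l)\le2N^*(4\cdot2^l)+2u_l.$$

Let $l_0\ge0$ be minimal with $4\cdot2^{l_0}\ge L$, so that $8\cdot2^{l_0}<4L$. For $y\le2^{J+1}$,

$$\psi_{4L}(y)\le256\sum_{l=l_0}^J4^l1\{y>8\cdot2^l\},\qquad\sum_{l=l_0}^J4^l1\{y>4\cdot2^l\}\le\frac{\psi_L(y)}{12}.$$

Since $512/12<43$ and $512\cdot60<2^{15}$, (5) follows. For (6), replace $r$ by $-r$ and exchange $N$ and $N^*$. □

**Lemma 3** *In the event of Lemma 2, for the same $L$ and $\theta$,*

$$\theta'H\theta\le(4L+2)D_\ell(\theta)+\frac{43}n\sum_k\psi_L(-r_{ki_k}(\theta))+\Delta(\theta).$$

**Proof.**

Put $y_{ki}=-r_{ki}(\theta)$. Then $\theta'V_k\theta$ is the variance of $y_{ki}$ under $\pi^o_k$, so it is at most $\sum_i\pi^o_{ki}y_{ki}^2$. Since $\sum_i\pi^o_{ki}e^{-y_{ki}}=1$,
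$$D_\ell(\theta)=\frac1n\sum_{k,i}\pi^o_{ki}(e^{-y_{ki}}-1+y_{ki}).$$
For the terms with $y_{ki}\le4L$, use the elementary inequality $y^2\le(2+y_+)(e^{-y}-1+y)$. For the others use (6). □

### 2.4 The main theorem

The middle term in Lemma 3 is large when $\beta^o$ predicts many failures far better than $\beta^o+\theta$ does. We exclude such candidates by comparing them with their competitors, in the spirit of estimation by testing (Birgé, 2006).

**Definition 1** ***Restricted GLCP estimator***

*Let $\mathcal C$ be the set of $\beta$ such that, for all $b$ with $K\|b\|_1\le n/2$,*

$$\frac1n\sum_k\psi_{20}\Big(\log\frac{\pi_{ki_k}(\beta+b)}{\pi_{ki_k}(\beta)}\Big)\le17\,\mathrm{KL}(\beta+b,\beta)+5\Delta(b).\tag{9}$$

*The estimator $\hat\beta$ is any minimizer of $L_\ell$ over $\mathcal C$, and is $0$ if $\mathcal C$ is empty.*

In $\beta$, the left side of (9) is lower semicontinuous and the right side is continuous. So $\mathcal C$ is closed, and the minimum is attained because $L_\ell$ is coercive. The set $\mathcal C$ depends only on the data, $K$ and $\xi$.

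**Theorem 3** *Suppose $(1-2/\zeta)\lambda_1\ge\lambda_2\|\dot g(\beta^o)\|_\infty+K\sqrt{2x/n}$. With probability at least $1-2\xi$, both of the following hold.*

*(a) $\mathcal C$ contains every $\beta$ with $K\|\beta-\beta^o\|_1\le1$.*

*(b) If (2) holds, the restricted GLCP estimator satisfies (4) with $A=813$.*

**Proof.**

We work in the event where the score bound of Lemma 1 and the conclusion of Lemma 2 hold.

(a) Fix such a $\beta$. If $K\|b\|_1\le1$, the left side of (9) is zero. Otherwise $\theta=\beta+b-\beta^o$ satisfies $\|\theta\|_1\le2\|b\|_1\le n/K$.

Write $r=r_{ki}(\theta)$ and $y=\log\{\pi_{ki}(\beta+b)/\pi_{ki}(\beta)\}$. Then $|y-r|\le2$, so $\psi_{20}(y)\le\frac54\psi_{16}(r)$. Since $r>4$ implies $y>2$,

$$\pi^o_{ki}\psi_4(r)=\pi_{ki}(\beta+b)\,r^2e^{-r}1\{r>4\}\le0.3\,\pi_{ki}(\beta+b)(e^{-y}-1+y).$$

Summed over $k,i$, the right side is $0.3\,n\,\mathrm{KL}(\beta+b,\beta)$. Now (5) with $L=4$ gives (9), because $\frac54\cdot43\cdot0.3<17$ and $\Delta(\theta)\le4\Delta(b)$.

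(b) By (a), $\beta^o\in\mathcal C$. So Theorem 1 applies with $f=\ell$ and gives $K\|\hat\theta\|_1\le n/2$. Using (9) at $\beta=\hat\beta$ and $b=-\hat\theta$,

$$\frac1n\sum_k\psi_{20}(-r_{ki_k}(\hat\theta))\le17D_\ell(\hat\theta)+5\Delta(\hat\theta).$$

Lemma 3 with $L=20$ then gives $\hat\theta'H\hat\theta\le813D_\ell(\hat\theta)+216\Delta(\hat\theta)$. This implies (3), and Theorem 2 applies. □

**Remark 1** *Theorem 2 of Yu (n.d.) places the unrestricted estimator within $\ell_1$ distance $1/(2K)$ of $\beta^o$. Whenever that conclusion and (a) hold, the unrestricted estimator is also a restricted minimizer.*

**Corollary 1** *There is a numerical constant $C$ with the following property. Let the covariates be fixed, $c_1,c_{1,2}>0$, and $Q=\max\{1,\zeta^2K^2q/c_1^2\}$. Take $\lambda_1,\lambda_2$ as in Theorem 3 and $A=813$. If*

$$n\ge C\,Q\log(eQ)\log(2p/\xi),$$

*then*

$$\mathrm P\Big\{\|\hat\beta-\beta^o\|_1\le\frac{A\zeta q\lambda_1}{c_1^2},\ \|\hat\beta-\beta^o\|_2\le\frac{4A\sqrt q\lambda_1}{c_{1,2}}\Big\}\ge\mathrm P\{RE_1\ge c_1,\,RE_{1,2}\ge c_{1,2}\}-2\xi.$$

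**Proof.**

The function $\log(ey)/y$ decreases on $[1,\infty)$, so $Q\epsilon_n\le(2+\log C)/C\le2^{-24}$ for large $C$. Thus (2) holds when $RE_1\ge c_1$. □

## 3 A Convex Version

The set $\mathcal C$ need not be convex. We can instead add a convex term to the criterion. With $n_k=|R_k|$, define

$$h(\beta)=\frac1n\sum_kh_{ki_k}(\beta),\qquad h_{ki}(\beta)=\{n_k\pi_{ki}(3\beta/4)\}^{-1/3}.$$

This is an analogue, with exponent $3/4$, of the pseudospherical score (Gneiting and Raftery, 2007). Each $h_{ki}$ is log-convex, and $h$ costs as much to evaluate as $\ell$.

Let $\rho=\max_{k,i}n_k\pi^o_{ki}$ be the largest ratio of a hazard to the average hazard of its risk set. Always $1\le\rho\le n$.

**Theorem 4** *Suppose $(1-2/\zeta)\lambda_1\ge\lambda_2\|\dot g(\beta^o)\|_\infty+2K\sqrt{2x/n}$, and let $\hat\beta$ minimize $L_{\ell+h}$ over $\mathbb R^p$. With probability at least $1-3\xi-1/n$, condition (2) implies (4) with $A=2500\log(e\rho)$.*

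**Proof.**

*The gradient.* We have
$$\dot h_{ki}(\beta)=\tfrac14h_{ki}(\beta)\Big\{\sum_j\pi_{kj}(3\beta/4)Z_{kj}-Z_{ki}\Big\}.$$
As a function of $i$, $\pi_{ki}(\beta)h_{ki}(\beta)$ is proportional to $\pi_{ki}(3\beta/4)$. So any coordinate $X_k$ of $\dot h_{ki_k}(\beta^o)$ has $\mathrm E_kX_k=0$. Also $|X_k|\le KU_k/2$, where $U_k=h_{ki_k}(\beta^o)$.

Jensen's inequality gives

$$h_{ki}(\beta^o)\le(n_k\pi^o_{ki})^{-1/4},\tag{10}$$

so $\mathrm E_kU_k^4\le1$. By Chebyshev's inequality for the martingale $\sum_k(U_k^2-\mathrm E_kU_k^2)$, we have $\sum_kU_k^2\le2n$ with probability at least $1-1/n$. In that event $\sum_k(X_k^2+\mathrm E_kX_k^2)\le K^2n$.

Since $e^{y-y^2/2}\le1+y+y^2/2$, for every real $a$ the variable
$$\exp\Big\{a\sum_kX_k-\frac{a^2}2\sum_k(X_k^2+\mathrm E_kX_k^2)\Big\}$$
has mean at most one. Markov's inequality and a union bound give $\|\dot h(\beta^o)\|_\infty\le K\sqrt{2x/n}$ with probability at least $1-\xi-1/n$. Together with Lemma 1, this lets us apply Theorem 1 with $f=\ell+h$.

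*The curvature.* Fix $k,i$ and put $y=-r_{ki}(3\hat\theta/4)$. Then

$$h_{ki}(\hat\beta)^3=\sum_j\frac{\pi^o_{kj}\,e^{3\hat\theta'(Z_{kj}-Z_{ki})/4}}{(n_k\pi^o_{kj})^{1/4}(n_k\pi^o_{ki})^{3/4}}\ge\rho^{-1/4}(n_k\pi^o_{ki})^{-3/4}e^y.$$

The same calculation at $\beta^o$ gives $h_{ki}(\beta^o)\ge\rho^{-1/3}$.

Let $L=4\log(e\rho)$ and $v=\log\{h_{ki}(\hat\beta)/h_{ki}(\beta^o)\}$. If $y>L$, the last display and (10) give $v\ge y/3-(\log\rho)/12\ge y/4$. Log-convexity and the inequality $e^v-1-v\ge\frac12v^2e^{v/3}$ now yield

$$D_{h_{ki}}(\hat\theta)\ge h_{ki}(\beta^o)(e^v-1-v)\ge\rho^{-1/3}\frac{y^2}{32}e^{y/12}\ge\frac{y^2}{32}.$$

Hence $n^{-1}\sum_k\psi_L(-r_{ki_k}(3\hat\theta/4))\le32D_h(\hat\theta)$. Apply Lemma 3 at $3\hat\theta/4$ and use $D_\ell(3\hat\theta/4)\le D_\ell(\hat\theta)$:

$$\hat\theta'H\hat\theta\le\tfrac{16}9\{(4L+2)D_\ell(\hat\theta)+1376D_h(\hat\theta)\}+\Delta(\hat\theta).$$

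This implies (3) with the stated $A$, and Theorem 2 applies. □

## 4 Lower Bounds

In this section $\zeta$ is fixed, and $c$, $C$ and $\gtrsim$ refer to numerical constants. We use two facts.

First, suppose that at $t_k$ the risk set contains a set $I$ and at least $m/4$ further individuals with a common covariate $z_0$. Suppose all of these have hazard at least $e^{-1}$ times the largest hazard in $R_k$. Their weights $\pi^o_{ki}$ are then at least $1/(en)$, so

$$b'V_kb=\frac12\sum_{i,j}\pi^o_{ki}\pi^o_{kj}\{b'(Z_i-Z_j)\}^2\ge\frac m{4e^2n^2}\sum_{i\in I}\{b'(Z_i-z_0)\}^2.\tag{11}$$

Second, let $\varepsilon_1,\dots,\varepsilon_N$ be independent and uniform on $\{-1,1\}^p$, with $N/\log p\to\infty$. With probability tending to one,

$$\frac1N\sum_i(\varepsilon_i'v)^2\ge\frac12\|v\|_2^2-C\frac{\log p}N\|v\|_1^2\quad\text{for all }v.\tag{12}$$

This is the lower restricted eigenvalue bound for sub-Gaussian designs (Loh and Wainwright, 2012, Lemma 1 of the supplement, with no measurement noise).

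### 4.1 Lower bound for all estimators

**Theorem 5** *Let $q\to\infty$ through powers of 16. Let $p$ be a power of 2 and $n$ a multiple of 5, with*

$$q^3\le p\le\exp(q^{1/5}),\qquad\frac n{q\log p}\to\infty,\qquad n\le\frac12\,q\log q\log p.$$

*There exist a law of fixed covariates with $K=2$, a baseline hazard, a predictable right-censoring rule, and a finite set $\Theta$ of unit vectors with $q$ nonzero entries, such that the following hold.*

*(a) For a numerical constant $c_0>0$,*
$$\min_{\beta^o\in\Theta}\mathrm P\{RE_1^2\ge c_0,\ RE_{1,2}\ge c_0,\ \rho\le20\}\to1.$$

*(b) Every estimator $\tilde\beta$, even one that knows $\Theta$ and $\lambda_0$, satisfies*
$$\max_{\beta^o\in\Theta}\mathrm P\{\|\tilde\beta-\beta^o\|_2>1/2\}\ge1/2-o(1).$$
*The same holds for the event $\|\tilde\beta-\beta^o\|_1>\sqrt q/2$.*

In this range (1) would give an $\ell_2$ error tending to zero. So the sample size in Corollary 1 cannot be lowered by more than a constant factor. As $\rho\le20$ here, the same is true of Theorem 4 for fixed covariates.

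**Proof.**

Early failures will rule out all but two candidates. We then censor everyone who could distinguish these two, while keeping enough individuals to bound the Hessian from below.

*Step 1: the candidates.* Write $s=\sqrt q=2^\kappa$, $p=s2^d$, $m=n/5$ and $M=m/s^2$. The assumptions give

$$d\ge5\kappa,\qquad d=o(M),\qquad M=o(\sqrt s),\qquad e^M\le2^{\kappa d/4}.$$

A uniformly random $\kappa$-dimensional subspace of $\mathbb F_2^d$ contains $\kappa/2$ given independent vectors with probability at most $2^{(\kappa-d)\kappa/2}$. So it meets a given $\kappa$-dimensional subspace in dimension at least $\kappa/2$ with probability at most $2^{(2\kappa-d)\kappa/2}\le2^{-\kappa d/4}$. Greedy selection therefore yields a family $\mathcal W$ of $\lfloor e^M\rfloor$ subspaces of size $s$, with $|W\cap V|\le\sqrt s$ for distinct $W,V\in\mathcal W$.

Split the $p$ coordinates into blocks of size $s$, indexed by $\mathbb F_2^d$. For $b\in\mathbb R^p$, let $\bar b$ be the vector of block sums, and let $Pb$ be $b$ centered within each block. For $z\in\mathbb R^{\mathbb F_2^d}$, let $z^\uparrow\in\mathbb R^p$ repeat $z_a$ throughout block $a$. Then

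$$b'z^\uparrow=\bar b'z,\qquad\|b\|_2^2=\|Pb\|_2^2+\|\bar b\|_2^2/s.$$

Let $\Theta$ consist of the vectors $\beta_W=-1_W^\uparrow/s$ for $W\in\mathcal W$. They have unit length and $q$ nonzero entries. Distinct ones are more than $1$ apart in $\ell_2$ and more than $\sqrt q$ apart in $\ell_1$.

*Step 2: the experiment.* There are five groups of $m$ individuals, with independent covariates.

| Group | Covariate $Z_i$ | $\beta_W'Z_i$ |
|---|---|---|
| 1 | $\chi_i^\uparrow$, where $\chi_i(a)=(-1)^{\omega_i\cdot a}$ and $\omega_i$ is uniform on $\mathbb F_2^d$ | $-s\,1\{\omega_i\in W^\perp\}$ |
| 2 | $P\varepsilon_i$, with $\varepsilon_i$ uniform on $\{-1,1\}^p$ | $0$ |
| 3 | $0$ | $0$ |
| 4 | $(\mathbf 1+z_i)^\uparrow$, where $z_i$ has independent Bernoulli$(1/s)$ entries | $-s-z_i'1_W$ |
| 5 | $\mathbf 1^\uparrow$ | $-s$ |

The baseline hazard is $1$ on $[0,1]$ and $e^s$ afterwards. The latent failure times are independent given the covariates.

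Let $I_W$ be the set of members of group 1 with $\omega_i\in W^\perp$. Let $\mathcal L(t)$ be the set of $W\in\mathcal W$ such that no member of $I_W$ has failed by time $t$. The censoring rule is as follows.

- Group 1 is censored at $\sigma=\min\{2/s,\ \inf\{t:|\mathcal L(t)|\le2\}\}$.
- Groups 2 and 3 are censored at time 1, and group 5 at time 2.
- If $\mathcal L(\sigma)=\{W,V\}$ has two elements, members of group 4 with $z_i'1_W=z_i'1_V\le1$ are *retained* and censored at time 2. All other members of group 4 are censored at time 1.

This rule uses only the covariates and the observed past.

*Step 3: two candidates remain.* With probability tending to one, for all distinct $W,V\in\mathcal W$,

$$\big||I_W|-sM\big|\le3M\sqrt s,\qquad|I_W\cap I_V|\le2M\sqrt s,\qquad\Big\|\frac1{|I_W|}\sum_{i\in I_W}\chi_i-1_W\Big\|_\infty\le\frac4{\sqrt s}.\tag{13}$$

Indeed, the two counts are binomial, with means $sM$ and at most $M\sqrt s$. By Chernoff's bound, the first two inequalities fail with probabilities at most $2e^{-3M}$ and $e^{-M\sqrt s/3}$. Given $i\in I_W$, $\chi_i(a)$ equals $1$ for $a\in W$ and is a fair sign otherwise. So, given $|I_W|\ge sM/2$, Hoeffding's bound shows that the third fails with probability at most $2^{d+1}e^{-4M}$. A union bound proves (13).

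Condition on covariates satisfying (13), and let $\beta^o=\beta_W$. No member of $I_W$ fails before time 1, except with probability at most $me^{-s}$. For $V\ne W$, let $S_V$ be the first latent failure time in $I_V\setminus I_W$. It is exponential with rate $(1+o(1))sM$. Put $X(t)=\#\{V\ne W:S_V>t\}$.

At $t=1/(2s)$ we have $\mathrm EX(t)=e^{(1/2+o(1))M}\to\infty$. For distinct $V,U$, the second bound in (13) gives

$$\mathrm P(S_V>t,\,S_U>t)\le e^{M/\sqrt s}\,\mathrm P(S_V>t)\,\mathrm P(S_U>t).$$

By Chebyshev's inequality, $X(1/(2s))\ge2$ with probability tending to one. On the other hand, $\mathrm EX(2/s)=e^{-(1+o(1))M}\to0$.

While $X\ge2$, a jump directly to $0$ requires a failure common to the sets $I_V$ of all remaining $V$. Such a jump has intensity at most $2M\sqrt s$, so it occurs before time $2/s$ with probability at most $4M/\sqrt s\to0$.

Thus, with probability tending to one uniformly in $W$,

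$$\sigma>1/(2s)\quad\text{and}\quad\mathcal L(\sigma)=\{W,V\}\ \text{for some }V\ne W.\tag{14}$$

*Step 4: proof of (b).* With respect to a measure not depending on $W$, the data have density

$$f_W=\prod_ke^{\beta_W'Z_{i_k}}\exp\Big\{-\sum_ie^{\beta_W'Z_i}\int Y_i(t)\lambda_0(t)\,dt\Big\}$$

(Andersen et al., 1993, Section II.7). Let $E$ be the event that (13) holds, $|\mathcal L(\sigma)|=2$, and no member of group 4 fails by time 1.

On $E$ write $\mathcal L(\sigma)=\{W,V\}$. Every observed failure has the same linear predictor under $\beta_W$ and $\beta_V$. The exposure terms differ only for unretained members of group 4 and for members of $I_W\triangle I_V$, and the latter all have exposure $\sigma$. Hence

$$|\log(f_W/f_V)|\le\sigma\big||I_W|-|I_V|\big|+me^{-s}\le12M/\sqrt s+me^{-s}\to0.$$

An estimate lies within $1/2$ of at most one candidate. So on $E$,

$$\sum_{W\in\mathcal L(\sigma)}f_W\,1\{\|\tilde\beta-\beta_W\|_2\le1/2\}\le(1/2+o(1))\sum_{W\in\mathcal W}f_W.$$

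Integrate over $E$ and divide by $|\mathcal W|$. Under $\beta_W$, the event $E\cap\{W\in\mathcal L(\sigma)\}$ has probability tending to one. Therefore the average probability of success is at most $1/2+o(1)$. The $\ell_1$ case is identical.

*Step 5: proof of (a).* Let $\beta^o=\beta_W$, and work under (13) and (14). By the law of large numbers, the following also hold with probability tending to one.

- In each of groups 2, 3 and 5, at least $m/4$ individuals survive until censored.
- Group 3 has at least $m/(4s)$ failures in $[0,1/(2s)]$ and at least $m/2$ in $[0,1]$.
- Group 5 has at least $m/2$ failures in $(1,2]$.

Group 3 has the largest hazard in the risk set on $[0,1]$, and group 5 has it on $(1,2]$. So $\pi^o_{ki}\le4/m$ and $\rho\le20$. These two groups supply $z_0$ in (11).

Take $b\in\mathcal B$ with $\|b\|_2=1$. Then $\|\bar b\|_1\le\|b\|_1\le\zeta s$ and $\|\bar b\|_2^2\le s$. All $o(1)$ terms below are uniform in $b$. Write
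$$\bar b=\alpha(1_W-1_V)+v,\qquad v\perp1_W-1_V.$$
We bound $b'Hb$ from below in three ways.

(i) Survival in group 2 is independent of $\varepsilon_i$. Apply (11) and (12) to its survivors, using $\|Pb\|_1\le2\zeta s$ and $s^2\log p/m\to0$. This gives
$$b'Hb\gtrsim\|Pb\|_2^2-o(1).$$

(ii) The set $I=I_V\setminus I_W$ has $(1+o(1))m/s$ members, all at risk with hazard 1 on $[0,1/(2s)]$. By (13), the average of $\chi_i$ over $I$ is $1_V+o(1)$ in the maximum norm. So (11) and Jensen's inequality give
$$b'Hb\gtrsim s^{-2}(1_V'\bar b)^2-o(1).$$

(iii) Let $\eta_i$ indicate that member $i$ of group 4 is retained and survives to time 2, and put $G=m^{-1}\sum_i\eta_iz_iz_i'$. By (11), $b'Hb\gtrsim\bar b'G\bar b$.

Condition on group 1, which determines $V$. The pairs $(\eta_i,z_i)$ are then i.i.d. The entries of $G$ are averages of Bernoulli variables, with means at most $1/s$ on the diagonal and $1/s^2$ off it. Since $m=s^2M$ and $d=o(M)$, Bernstein's inequality shows that, with probability tending to one, the entries of $G-\mathrm EG$ are uniformly $o(1/s)$ on the diagonal and $o(1/s^2)$ off it. Hence $\bar b'G\bar b=\bar b'(\mathrm EG)\bar b+o(1)$.

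Retention means that the restriction of $z_i$ to $W\cup V$ is one of the following patterns:

- zero, which has probability at least $c$;
- a single one at some $a\in W\cap V$, each with probability at least $c/s$;
- ones at some $a\in W\setminus V$ and $a^*\in V\setminus W$, each pair with probability at least $c/s^2$.

A retained individual survives with probability at least $e^{-2}$. With $\mu=s^{-1}\sum_{a\notin W\cup V}\bar b_a$, it follows that

$$\bar b'(\mathrm EG)\bar b\gtrsim\mu^2+\frac1s\sum_{a\notin W\cup V}\bar b_a^2+\frac1s\sum_{a\in W\cap V}(\bar b_a+\mu)^2+\frac1{s^2}\sum_{a,a^*}(\bar b_a+\bar b_{a^*}+\mu)^2.$$

The weights in the last two sums total at most 2. So the first term lets us delete $\mu$ from these sums at the cost of a constant.

Let $s_0=|W\setminus V|=|V\setminus W|\ge s/2$, and let $\mu_1,\mu_2$ be the means of $\bar b$ on these two sets. Then

$$\sum_{a,a^*}(\bar b_a+\bar b_{a^*})^2=s_0\Big\{\sum_a(\bar b_a-\mu_1)^2+\sum_{a^*}(\bar b_{a^*}-\mu_2)^2+s_0(\mu_1+\mu_2)^2\Big\}\ge s_0\|v_{W\triangle V}\|_2^2.$$

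Outside $W\triangle V$ we have $v=\bar b$. Therefore
$$b'Hb\gtrsim\|v\|_2^2/s-o(1).$$

To combine the three bounds, note that $1_V'\bar b=-\alpha s_0+1_V'v$ and $|1_V'v|\le\sqrt s\|v\|_2$. Thus

$$1=\|b\|_2^2\le\|Pb\|_2^2+2\alpha^2+\frac{\|v\|_2^2}s\le C\Big\{\|Pb\|_2^2+\frac{(1_V'\bar b)^2}{s^2}+\frac{\|v\|_2^2}s\Big\}.$$

By (i)–(iii), $b'Hb\ge c_0\|b\|_2^2$ on $\mathcal B$. Since $\|b_{\mathcal O}\|_1\le\sqrt q\|b\|_2$, this proves (a). □

### 4.2 Lower bound for the unmodified elastic net

The next result explains why Sections 2 and 3 modify the estimator.

**Theorem 6** *Let $q\to\infty$ through multiples of 4, with $p\ge q$, $m/(q\log p)\to\infty$ and $n=3m+\lceil m/q\rceil$. There is a model with fixed covariates, $K=2$, $\rho\le e$ and censoring at time 1, in which $RE_1^2,RE_{1,2}\ge c$ with probability tending to one, and the following holds. If $g(\beta)=\|\beta\|_2^2/2$, $\lambda_1>4/q$ and $\lambda_2\|\beta^o\|_\infty\le\lambda_1$, then every minimizer of $L_\ell$ over $\mathbb R^p$ satisfies $\|\hat\beta-\beta^o\|_2>1/8$.*

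When $n<\frac12q^2\log p$, this covers every tuning allowed in Theorem 3.

**Proof.**

Let $a=(3q)^{-1/2}$. Let $\beta^o$ equal $a$ on $3q/4$ coordinates and $-3a$ on $q/4$ others. Then $\|\beta^o\|_2=1$ and $1_{\mathcal O}'\beta^o=0$. Let $P$ center a vector within each of these two blocks and leave its other coordinates unchanged. Then
$$\|b\|_2^2=\|Pb\|_2^2+(b'\beta^o)^2+(1_{\mathcal O}'b)^2/q.$$

Take $\lambda_0=1$. Use three groups of size $m$ with covariates $0$, $\beta^o$ and $P\varepsilon_i$, and $\lceil m/q\rceil$ individuals with covariate $1_{\mathcal O}$. All hazards are $1$ or $e$. With probability tending to one, a constant fraction of each group survives and a constant fraction fails. So (11), (12) and the last display give $b'Hb\ge c\|b\|_2^2$ on $\mathcal B$.

The quantity $1_{\mathcal O}'Z_i$ is $q$ in the last group and $0$ elsewhere. Hence $-1_{\mathcal O}'\dot\ell(\beta)\le q\lceil m/q\rceil/n\le1$ for all $\beta$. By the KKT conditions, some subgradient $u$ of $\|\cdot\|_1$ at $\hat\beta$ satisfies

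$$\lambda_11_{\mathcal O}'u+\lambda_21_{\mathcal O}'\hat\beta\le1.$$

Suppose $\|\hat\beta-\beta^o\|_2\le1/8$. Then $\hat\beta_j\le0$ for at most $3q/64$ coordinates of the first block, so $1_{\mathcal O}'u\ge13q/32$. Also $\lambda_2|1_{\mathcal O}'\hat\beta|\le\lambda_1q/(8\sqrt3)$. The left side of the last display is then at least $\lambda_1q/4>1$, a contradiction. □

## 5 Discussion

For bounded fixed covariates and restricted eigenvalue factors of order one, the oracle inequalities (1) are attainable from order $q\log q\log p$ observations, in place of $q^2\log p$. Theorem 5 shows that this order is exact for $p$ ranging from polynomial to stretched exponential in $q$. The familiar sample size $q\log p$ is therefore not enough under these hypotheses.

The change at the threshold is abrupt. At a small multiple of $q\log q\log p$ the worst-case $\ell_2$ error is of order one, and at a large multiple it is $O(1/\sqrt{\log q})$.

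Three questions remain open. We know no polynomial-time algorithm for the restricted estimator, and the convex estimator pays the factor $\log(e\rho)$. For time-dependent covariates, our upper bound has $\log^2n$ where the lower bound has $\log q$. Finally, the censoring in Theorem 5 depends on earlier failures. The counting process model and the theorems of Huang et al. (2013) allow this, but we do not know whether the factor $\log q$ is needed when censoring times are independent across individuals.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993) *Statistical Models Based on Counting Processes*. Springer.

Andersen, P. K. and Gill, R. D. (1982) Cox's regression model for counting processes: a large sample study. *Ann. Statist.* **10** 1100-1120.

Bach, F. (2010) Self-concordant analysis for logistic regression. *Electron. J. Statist.* **4** 384-414.

Birgé, L. (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** 273-325.

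Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019) An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135.

Bourgain, J. (2014) An improved estimate in the restricted isometry problem. *Geometric Aspects of Functional Analysis* 65-70. Springer.

Brémaud, P. (1981) *Point Processes and Queues: Martingale Dynamics*. Springer.

Burstein, W., Iosevich, A. and Krause, B. (2026) Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

Cox, D. R. (1972) Regression models and life-tables. *J. R. Statist. Soc. B* **34** 187-220.

Gneiting, T. and Raftery, A. E. (2007) Strictly proper scoring rules, prediction, and estimation. *J. Amer. Statist. Assoc.* **102** 359-378.

Haviv, I. and Regev, O. (2017) The restricted isometry property of subsampled Fourier matrices. *Geometric Aspects of Functional Analysis* 163-179. Springer.

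Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013) Oracle inequalities for the lasso in the Cox model. *Ann. Statist.* **41** 1142-1165.

Kong, S. and Nan, B. (2014) Non-asymptotic oracle inequalities for the high-dimensional Cox regression via lasso. *Statist. Sinica* **24** 25-42.

Loh, P.-L. and Wainwright, M. J. (2012) High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* **40** 1637-1664.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012) A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* **27** 538-557.

Ostrovskii, D. and Bach, F. (2021) Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Statist.* **15** 326-391.

Rakhlin, A., Sridharan, K. and Tewari, A. (2015) Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* **161** 111-153.

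Yu, Y. (n.d.) High-dimensional variable selection in Cox model with generalized Lasso-type convex penalty. Manuscript, University of Cambridge.

Yu, Y., Bradic, J. and Samworth, R. J. (2021) Confidence intervals for high-dimensional Cox models. *Statist. Sinica* **31** 243-267.

Zhang, T. (2002) Covering number bounds of certain regularized linear function classes. *J. Mach. Learn. Res.* **2** 527-550.
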